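# On the Accuracy of Delivering Shared Unit-demand Resources by a Deadline

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n\ge2$ agents who demand indivisible resources at random, in response to one broadcast signal per resource, following the rule of Alam, Shorten, Wirth and Yu. We ask how close the control unit can bring all average allocations to the social optimum at a prescribed step $K$. The costs are assumed smooth, strongly convex and admissible, with different elasticities for different agents. If each agent is metered, the least expected error has exact order $K^{-\nu/(2\nu-1)}$, where $\nu$ is the length of the Lie brackets needed to span the allocation space at the optimum. This beats the rate $K^{-1/2}$ of stochastic approximation. The costs may remain private: it is enough to know the optimal quotas and a compact class containing the costs, with $\nu$ replaced by its maximum over the class. If the costs are known but only total demands are observed, the exact order is $K^{-1/2}$. For a single resource we compute $\nu$ for every population; generically it is determined by the partition numbers.

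## I. Introduction

A city that shares out parking spaces or charging points often cannot assign them one by one. It broadcasts a signal, and each user responds at random. If the city also promises each user a share of the resource, then the promise falls due on a definite date. Convergence of long-term averages does not say how well it can be kept.

Our starting point is the scheme of Alam, Shorten, Wirth and Yu [1], which extends [2] to several resources. An agent demands a unit with probability equal to the signal, times its average allocation, divided by its marginal cost. The authors of [1] establish convergence for a constant signal and leave its rate open. They motivate the scheme by the operator's need to write contracts with individual agents. A federated version appears in [3], and the ergodicity of related loops is studied in [4]. At a constant signal the scheme is a stochastic approximation, for which the known rates are $k^{-1/2}$ or slower [5].

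Specifically, we keep the agents' rule and ask the following question. *Over all ways of choosing the common signal, how accurately can every agent be given its optimal share at a deadline $K$?* As in the optimization problem of [1], capacities constrain average allocations, not instantaneous ones.

Our main contribution is the exact order of this accuracy, for smooth, strongly convex, admissible costs with distinct elasticities. It is $K^{-\nu/(2\nu-1)}$ when the control unit meters the agents and knows their quotas (Theorem III.1). The exponent comes from a balance. During the last $\theta K$ steps, noise moves the averages by about $\sqrt{\theta/K}$, while the signal can move them in the least accessible direction by about $\theta^\nu$. We also show that $K^{-1/2}$ cannot be beaten if the meters, the quotas or the deadline are taken away (Theorem IV.1). Section V computes $\nu$ for a single resource and shows that coupling several resources can improve the exponent.

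The closest work concerns steering many systems with one input. Lie brackets decide whether this is possible for deterministic ensembles [6] and for learners in games [7]. Those results are qualitative and noiseless. We have not found the optimal terminal error under noise determined before.

Several of our tools are borrowed. The geometric estimates use methods of sub-Riemannian geometry [8], [9]. Steering along a nonconstant reference path to gain directions is the idea of Coron's return method [10]. Geometrically spaced corrections go back to spacecraft guidance [11]. Partition numbers were found in Lie algebras of vector fields on the line by Kirillov, Kontsevich and Molev [12].

## II. Preliminaries

There are $n\ge2$ agents, indexed by $i$, and $m\ge1$ resources, indexed by $j$, with capacities $C^j$. Agent $i$ has cost $g_i:[0,1]^m\to\mathbb R$, and we call $g=(g_1,\dots,g_n)$ a *population*. Its demands are $\xi_i^j(k)\in\{0,1\}$, with $\xi(0)$ fixed, and its average allocations are
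$$y_i^j(k)=\frac1{k+1}\sum_{l=0}^k\xi_i^j(l).$$
At step $k$ the control unit broadcasts $\Omega(k)\in I=\prod_j[\Omega_-^j,\Omega_+^j]\subset(0,\infty)^m$. Given the past, the next demands are independent, with
$$\mathbb P\big(\xi_i^j(k+1)=1\big)=\Omega^j(k)\,v_i^j(y_i(k)),\qquad v_i^j(x)=\frac{x^j}{\nabla_jg_i(x)}.\tag{1}$$
A *policy* chooses $\Omega(k)$ from $\xi(0),\dots,\xi(k)$, possibly at random. It may depend on the deadline $K$.

**Assumption II.1.** Every population considered satisfies the following.

1. Each $g_i$ is $C^\infty$ with positive definite Hessian on $[0,1]^m$.
2. (Admissibility.) Each $v_i^j$ extends to a $C^\infty$ function on $[0,1]^m$, and $0<\omega^jv_i^j(x)<1$ for all $x$ and all $\omega\in I$.
3. There are $y^*\in(0,1)^{nm}$ and $\Omega^*$ in the interior of $I$ with $\sum_iy_i^{*j}=C^j$ and $\nabla_jg_i(y_i^*)=\Omega^{*j}$ for all $i,j$.
4. The elasticity matrices $A_i=\operatorname{diag}_j\big(v_i^j(y_i^*)\big)\nabla^2g_i(y_i^*)$ have pairwise disjoint spectra.

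Item 2 is the admissibility condition of [1], imposed on every signal in $I$. Item 3 says that $y^*$ minimizes $\sum_ig_i(y_i)$ under the capacity constraints; we call its entries the *quotas*. For $m=1$, item 4 says that the numbers $y_i^*g_i''(y_i^*)/g_i'(y_i^*)$ are distinct. Examples are obtained by perturbing $g_i(x)=|x|^2/2$ slightly inside the cube.

A *class* $\mathcal G$ is a set of populations with the same $I$ and the same $y^*$, which is compact when the $g_i$ and $v_i^j$ carry the $C^\infty$ topology. The signal $\Omega^*$ may vary over the class. The letters $c,C$ denote positive constants, independent of $K$, that may change from line to line.

### A. Mean dynamics

Let $\gamma_k=1/(k+2)$ and $t_k=\sum_{l<k}\gamma_l$. We call $k$ the *step* and $t$ the *time*. By (1),
$$y(k+1)=y(k)+\gamma_k\big[F(y(k),\Omega(k))+M(k+1)\big],\qquad F_i^j(y,\omega)=\omega^jv_i^j(y_i)-y_i^j,\tag{2}$$
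where $M$ is a bounded martingale difference sequence. The mean dynamics preserve the cube and read
$$\dot y=F(y,\omega)=f_0(y)+\sum_ju^jf_j(y),\tag{3}$$
where $u=\omega-\Omega^*$, $f_0=F(\cdot,\Omega^*)$ and $f_j=\sum_iv_i^j\,\partial/\partial y_i^j$. Note that $f_0(y^*)=0$.

**Definition II.2 (Depth).** The *depth* $\nu=\nu(g)$ is the least $r$ such that the iterated Lie brackets of $f_0,\dots,f_m$ of length at most $r$ span $\mathbb R^{nm}$ at $y^*$. The fields themselves have length one.

The linearization of (3) at $y^*$ has state matrix $A=-\operatorname{diag}(A_1,\dots,A_n)$, and each agent's block of the input matrix is invertible. By item 4, every left or right eigenvector of $A$ is supported on one agent. By the Hautus test, the linearization is therefore controllable, and it is observable from the totals $\sum_iy_i$. Since $\operatorname{ad}_{f_0}^lf_j(y^*)=(-A)^lf_j(y^*)$, we have $2\le\nu\le nm$.

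**Lemma II.3 (Coarse steering).** The following hold uniformly over a class.

(a) Under the constant signal $\Omega^*$, every solution of (3) in the cube satisfies $|y(t)-y^*|\le Ce^{-ct}$.

(b) Any $x$ near $y^*$ can be steered to any $q$ near $y^*$ in time $1$, with $\sup_t(|u(t)|+|y(t)-y^*|)\le C(|x-y^*|+|q-y^*|)$.

*Proof.* The function $\mathcal L=\sum_i(g_i(y_i)-\Omega^*\cdot y_i)$ is strongly convex, with minimum at $y^*$. It satisfies
$$\dot{\mathcal L}=-\sum_{i,j}v_i^j\,(\partial\mathcal L/\partial y_i^j)^2\le-c\,(\mathcal L-\mathcal L(y^*)),$$
which gives (a). Part (b) follows from controllability of the linearization and the inverse function theorem. ∎

### B. Tracking the mean dynamics

For a window of steps $k'\le k\le k''$, of duration $s=t_{k''}-t_{k'}$, put
$$W(k)=\sum_{l=k'}^{k-1}\gamma_lM(l+1),\qquad V=\sum_{l=k'}^{k''-1}\gamma_l^2,\qquad\eta=V+\max_k|W(k)|.$$
If the window has $L$ steps, all of order $K$, then $s\asymp L/K$ and $V\asymp s/K$. To *apply* a control $\omega(t)\in I$ means to broadcast its average over $[t_k,t_{k+1}]$ at step $k$.

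**Lemma II.4 (Tracking).**

(a) Suppose that $s\le T$ and that a possibly random control $\omega(t)$ is applied. Let $\bar y$ solve (3) with this control and $\bar y(t_{k'})=y(k')$. Then, pathwise,
$$|y(k)-\bar y(t_k)-W(k)|\le C_T(s\eta+V).$$
In particular, $|y(k)-\bar y(t_k)|\le C_T\eta$.

(b) Under any policy, conditionally on the past at step $k'$, we have $\mathbb E\eta^2\le CV$. Moreover, $\mathbb E|z+w\cdot W(k'')|\ge c|w|\sqrt V$ for all $z\in\mathbb R$ and $w\in\mathbb R^{nm}$.

*Proof.* Since $F$ is affine in $\omega$,
$$\bar y(t_{k+1})=\bar y(t_k)+\gamma_kF(\bar y(t_k),\Omega(k))+O(\gamma_k^2).$$
Subtracting this from (2) and using Gronwall's inequality gives (a).

The first claim of (b) is Doob's inequality. For the second, let $|w|=1$ and $Z=w\cdot W(k'')$. Admissibility and conditional independence give $\mathbb EZ^2\ge cV$, and Burkholder's inequality gives $\mathbb EZ^4\le CV^2$. By Hölder's inequality, $\mathbb E|Z|\ge c\sqrt V$. As $Z$ is centered, $\mathbb E|z+Z|\ge\max(|z|,\mathbb E|Z|-|z|)\ge\frac12\mathbb E|Z|$. ∎

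## III. Delivering unit-demand resources by a deadline through feedback loops

**Theorem III.1 (Optimal accuracy at a deadline).** Under Assumption II.1, the following hold for all large $K$.

(a) For a population $g$ of depth $\nu$, every policy, even one that knows $g$, satisfies
$$\mathbb E|y(K)-y^*|\ge cK^{-\nu/(2\nu-1)}.$$

(b) Let $\mathcal G$ be a class and $r=\max_{g\in\mathcal G}\nu(g)$. There is a policy, depending only on $\mathcal G$ and $K$, such that
$$\sup_{g\in\mathcal G}\mathbb E_g|y(K)-y^*|\le CK^{-r/(2r-1)}.$$

Thus the minimax error over $\mathcal G$ has exact order $K^{-r/(2r-1)}$. The choice $\mathcal G=\{g\}$ covers known costs.

### A. The lower bound

*Proof of Theorem III.1(a).* We use the existence of privileged coordinates [9, Ch. 2]. For a bracket-generating family of depth $\nu$ at $y^*$, the last such coordinate is a smooth function $\phi$ satisfying
$$w:=\nabla\phi(y^*)\ne0,\qquad(f_{j_1}\cdots f_{j_l}\phi)(y^*)=0\quad\text{for all }0\le l<\nu\text{ and }j_1,\dots,j_l\in\{0,\dots,m\}.$$
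Extend $\phi$ smoothly to the cube. Suppose that a point $p$ is steered to $y^*$ in a short time $s$. Integrating $\nu$ times along the trajectory, backwards from $y^*$, gives
$$|\phi(p)|\le Cs^\nu,\qquad|p-y^*|\le Cs.\tag{4}$$

Consider the last $L=\lfloor\kappa K^{(2\nu-2)/(2\nu-1)}\rfloor$ steps, where $\kappa>0$ is small. Write $x=y(K-L)$, $e=y(K)-y^*$ and $W=W(K)$. Regard the signals actually broadcast in this window as a piecewise constant control. Let $p$ be the random point that this control steers to $y^*$ under (3).

The solutions from $x$ and from $p$ end at a difference of $x-p+O(s|x-p|)$. Lemma II.4(a) therefore gives
$$e=x-p+W+O(s|x-p|+s\eta+V).\tag{5}$$
In particular, $|x-p|\le C(|e|+\eta)$. Since $|e|\le C$ and $\eta\le Cs$, also $|x-p|^2\le C(|e|+s\eta)$. By Taylor's formula and (4),
$$\phi(x)=w\cdot(x-p)+O(s^\nu+s|x-p|+|x-p|^2).$$
Combining this with (5), we obtain
$$|\phi(x)+w\cdot W|\le C(|e|+s^\nu+s\eta+V).$$

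The number $\phi(x)$ is known when the window starts. Taking expectations and using Lemma II.4(b) yields
$$c\sqrt V\le C(\mathbb E|e|+s^\nu)+o(\sqrt V).$$
Now $\sqrt V\asymp\kappa^{1/2}K^{-\nu/(2\nu-1)}$ and $s^\nu\asymp\kappa^\nu K^{-\nu/(2\nu-1)}$, with constants independent of $\kappa$. A small enough $\kappa$ proves the claim. ∎

### B. Balls of correctable states

The fields $f_0$ and $f_j$ cannot be run backwards independently, so the states that can be steered to a given point need not surround it. They do, however, contain a ball with some other center.

**Lemma III.2.** There are $\theta_0,c_0>0$ with the following property. If $g\in\mathcal G$, $0<\theta\le\theta_0$ and $|q-y^*|\le\theta_0$, then the set of points that (3) can steer to $q$ in time exactly $\theta$ contains a closed ball of radius $c_0\theta^r$.

*Proof.* Fix an open box $U\ni0$ with $\Omega^*+U\subset I$ for all $g\in\mathcal G$. Let $\mathfrak n$ be the free nilpotent Lie algebra of step $r$ on $X_0,\dots,X_m$. Let $\mathfrak n_0$ be the ideal spanned by all brackets other than $X_0$ itself. For a control $u$ on $[0,1]$ that takes values $u_l\in U$ for successive durations $\tau_l$, define
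$$Z(u)=\log\big(e^{\tau_1Y_1}\cdots e^{\tau_PY_P}\big)\in-X_0+\mathfrak n_0,\qquad Y_l=-X_0-\sum_ju_l^jX_j.$$

We use the theorem of Sussmann and Jurdjevic [13]. For an analytic system, the set reached at a fixed positive time by piecewise constant controls has nonempty interior in an integral manifold of the ideal generated by the differences of the system's fields. Applied to the group of $\mathfrak n$, it shows that the image of $Z$ has nonempty interior in $-X_0+\mathfrak n_0$. By Sard's theorem, for some $P$ the map $Z$ is a submersion at some choice of values and durations. Hence $Z$ has a continuous right inverse on a compact neighborhood of some $Z_0$ in $-X_0+\mathfrak n_0$. None of this depends on $g$.

Write $Z[\theta f]$ for the field obtained by substituting $\theta f_j$ for $X_j$. Run (3) backwards from $q$ for time $\theta$, with control $u(\cdot/\theta)$. By the Campbell–Hausdorff formula for vector fields [8], the endpoint is
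$$\exp\big(Z(u)[\theta f]\big)(q)+O(\theta^{r+1}).\tag{6}$$

Choose brackets $B_1,\dots,B_{nm}$, of lengths $|B_a|\le r$, such that the matrix $\mathbf B$ with columns $B_a[f](y^*)$ is invertible. By compactness, $\mathbf B^{-1}$ can be bounded uniformly over $\mathcal G$. Since $f_0(y^*)=0$, all the $B_a$ lie in $\mathfrak n_0$.

For a small $c_1>0$ and $|x|\le c_1\theta^r$, we can thus choose $u_x$, continuously in $x$, with
$$Z(u_x)=Z_0+\sum_ax_a\theta^{-|B_a|}B_a.$$
Let $E(x)$ be the corresponding backward endpoint. The main term of (6) is
$$\exp\Big(Z_0[\theta f]+\sum_ax_aB_a[f]\Big)(q).$$
The field in this exponential is $O(\theta)$ in $C^1$, so the derivative of the main term in $x$ is $\mathbf B+O(\theta_0)$. For small $\theta_0$ it follows that
$$\big|\mathbf B^{-1}(E(x)-E(0))-x\big|\le c_1\theta^r/2.$$
By Brouwer's theorem, the image of $E$ contains $E(0)+\mathbf Bz$ for every $|z|\le c_1\theta^r/2$. ∎

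### C. Learning the responses

With $m$ signals, the control unit can hold any one agent at a chosen point. The average signal needed to do so measures that agent's marginal costs. Fix $\beta$ with
$$\frac{r-1}{2r-1}<\beta<\frac12.$$

**Lemma III.3.** There are constants $T_1,C_1$ and a policy, depending only on $\mathcal G$ and $K$, with the following property. Started from any state at a step of order $K$, it runs for time at most $T_1$ and returns a model $\hat g\in\mathcal G$. With probability $1-O(1/K)$, for all $i,j$ and $x\in[0,1]^m$,
$$|\hat v_i^j(x)-v_i^j(x)|\le C_1\big(K^{-\beta}+|x-y_i^*|^{r+1}\big).\tag{7}$$

*Proof.* By the maximal Azuma inequality, $\eta\le K^{-\beta}$ over a window of duration $T_1$ with probability $1-O(1/K)$. We work on this event.

By compactness there is $\rho>0$ such that, whenever $|x-y_i^*|_\infty\le4\rho$,
$$\Omega_+^jv_i^j(x)-x^j\ge\rho,\qquad\Omega_-^jv_i^j(x)-x^j\le-\rho.\tag{8}$$
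We treat the agents one after another.

First, broadcast the points of a fixed fine net of $I$ in turn, each for a fixed long time, until $|y_i-y_i^*|_\infty\le\rho$. One point of the net is close to $\Omega^*$. By Lemmas II.3(a) and II.4(a) and continuous dependence on the signal, the search stops within a bounded time.

Next, let $h=K^{-\beta/(r+1)}$, and go through the points $x$ of the grid $y_i^*+h\{0,\dots,r\}^m$. For each of them, for three units of time, broadcast $\Omega_+^j$ when $y_i^j<x^j$ and $\Omega_-^j$ otherwise. Sum (2) from the last step at which $y_i^j-x^j$ changed sign, or from the start if it has not changed. As long as (8) applies, this gives, after time $t$,
$$|y_i^j-x^j|\le(2\rho-\rho t)_++O(K^{-\beta}).$$
Hence $y_i$ never leaves the region of (8), and it stays within $O(K^{-\beta})$ of $x$ during the third unit of time. Let $\bar\Omega$ be the time average of the signal over that unit. Summing (2) over it gives
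$$v_i^j(x)=x^j/\bar\Omega^j+O(K^{-\beta}).$$

Let $\hat g\in\mathcal G$ fit all these measurements best in the maximum norm. Then $\Delta=\hat v_i^j-v_i^j$ is $O(h^{r+1})$ on the grid. So is its Taylor polynomial $Q$ of degree $r$ at $y_i^*$. A polynomial of degree $r$ is determined by its values on $\{0,\dots,r\}^m$, so
$$|Q(y_i^*+z)|\le Ch^{r+1}(1+|z|/h)^r\le C(h+|z|)^{r+1}.$$
Adding the Taylor remainder proves (7). ∎

### D. The algorithm and the upper bound

Let $L=\lceil K^{(2r-2)/(2r-1)}\rceil$ and let $\kappa>0$ be small. Let $J$ be the largest integer with $2^JL\le\kappa K$. Put
$$k_0=K,\qquad k_\ell=K-2^{\ell-1}L,\qquad s_\ell=t_{k_{\ell-1}}-t_{k_\ell}\qquad(1\le\ell\le J).$$
Then $s_\ell\asymp2^\ell L/K$, so $s_1\asymp K^{-1/(2r-1)}$ and $s_J\asymp\kappa$.

By Lemma II.3(a), choose $T$ such that the signal $\Omega^*$, held for time at least $T$, brings every point within $\kappa^{r+1}$ of $y^*$. Choose $k_{J+1}$ with $t_{k_J}-t_{k_{J+1}}\in[T+1,T+2]$.

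**Algorithm 1: Algorithm of the control unit**

1. *Learn.* During the time $T_1$ preceding step $k_{J+1}$, obtain $\hat g$ from Lemma III.3. Earlier signals are arbitrary. Below, "steer" refers to the mean dynamics of $\hat g$.
2. *Plan.* Set $q_0=y^*$. For $\ell=1,\dots,J$, use Lemma III.2 to choose a ball $\mathcal B_\ell$, with center $q_\ell$ and radius $\varrho_\ell=c_0s_\ell^r$, whose points can be steered to $q_{\ell-1}$ in time $s_\ell$.
3. *Approach.* From step $k_{J+1}$, hold the optimal signal $\hat\Omega^*$ of the model until one unit of time remains before $k_J$. Then apply the control of Lemma II.3(b) that steers $y^*$ to $q_J$.
4. *Correct.* For $\ell=J,\dots,1$, at step $k_\ell$ find the point of $\mathcal B_\ell$ nearest to $y(k_\ell)$. Apply a control that steers this point to $q_{\ell-1}$ in time $s_\ell$.

*Proof of Theorem III.1(b).* Speeds in (3) are bounded, so the model trajectories of correction $\ell$ stay within $C(s_1+\dots+s_\ell)\le Cs_\ell$ of $y^*$. The algorithm is therefore well defined for small $\kappa$. All the steps it uses are of order $K$.

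Failure of (7) contributes $O(1/K)$ to the expected error. We condition on the past at $k_{J+1}$ and assume (7). Let $d_\ell=|y(k_\ell)-q_\ell|$, and let $\eta_\ell$ be the quantity $\eta$ for the window from $k_\ell$ to $k_{\ell-1}$.

For the approach, (7) and $\Omega^{*j}=y_1^{*j}/v_1^j(y_1^*)$ give $\hat\Omega^*=\Omega^*+O(K^{-\beta})$. After the holding phase, the true mean trajectory is within $\kappa^{r+1}+C_\kappa K^{-\beta}$ of $y^*$. During the last unit of time, the model trajectory stays within $C\kappa$ of $y^*$. Along it, the true and model fields differ by at most $C(K^{-\beta}+\kappa^{r+1})$.

By Gronwall's inequality, the true mean trajectory ends within $C\kappa^{r+1}+C_\kappa K^{-\beta}$ of $q_J$. Since $\varrho_J\asymp\kappa^r$, we can fix $\kappa$ so that, for large $K$,
$$d_J\le\varrho_J/2+C\eta_{J+1}.\tag{9}$$

In correction $\ell$, the true state starts at distance $(d_\ell-\varrho_\ell)_+$ from the model trajectory. Gronwall's inequality, (7) and Lemma II.4(a) give
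$$d_{\ell-1}\le e^{Cs_\ell}(d_\ell-\varrho_\ell)_++\delta_\ell+C\eta_\ell,\qquad\delta_\ell=Cs_\ell\big(K^{-\beta}+s_\ell^{r+1}\big).\tag{10}$$
The choice of $\beta$ gives $K^{-\beta}=o(s_1^{r-1})$. Hence, for $\kappa$ small and $K$ large, $\delta_1\le\varrho_1$ and $\delta_\ell\le\varrho_{\ell-1}/2$ for $\ell\ge2$.

Subtract $\varrho_{\ell-1}$ in (10), take positive parts, and iterate from (9). As $\sum_\ell s_\ell$ is bounded,
$$d_0\le C\Big(\varrho_1+\eta_1+\sum_{\ell=1}^J\big(C\eta_{\ell+1}-\varrho_\ell/2\big)_+\Big).$$
We have $(a-b)_+\le a^2/b$ for $a,b>0$, and $\mathbb E\eta_{\ell+1}^2\le Cs_\ell/K$ by Lemma II.4(b). Therefore
$$\mathbb Ed_0\le C\Big(s_1^r+\sqrt{s_1/K}+K^{-1}\sum_{\ell=1}^Js_\ell^{1-r}\Big).$$
Since $r\ge2$, the sum is $O(s_1^{1-r})$. Each of the three terms is thus of order $K^{-r/(2r-1)}$. ∎

**Remark III.4 (Size of the signal).** The depth does not depend on $I$. For known costs, an arbitrarily small range of signals around $\Omega^*$ gives the same exponent.

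## IV. Delivering with less information

Algorithm 1 uses individual meters, a deadline and the quotas. Each is needed to beat $K^{-1/2}$. In particular, part (a) below quantifies the cost of the privacy requirement in [1], under which the control unit sees only the totals $S^j(k)=\sum_i\xi_i^j(k)$.

**Theorem IV.1.** Let $g$ satisfy Assumption II.1 and let $K$ be large.

(a) Among policies that know $g$ and $K$ but observe only the totals, the infimum of $\mathbb E|y(K)-y^*|$ has exact order $K^{-1/2}$.

(b) Every policy satisfies $\max_{K/2\le k\le K}\mathbb E|y(k)-y^*|\ge cK^{-1/2}$.

(c) There is a population $\tilde g$, with the same capacities and within $O(K^{-1/2})$ of $g$, such that every policy misses the respective optimum by at least $cK^{-1/2}$ in expectation for one of $g,\tilde g$.

*Proof.* **(a), upper bound.** The totals determine $\sum_iy_i(k)$. Let $\Phi_t$ be the flow of $f_0$. By observability of the linearization, there are finitely many times $\tau_l\in[0,1/2]$ such that
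$$H(x)=\Big(\sum_i\Phi_{\tau_l}(x)_i\Big)_l$$
is bi-Lipschitz on a small closed ball $\mathcal U$ around $y^*$.

Hold $\Omega^*$ until time $t_K-1$. Let $k'$ be the first step with $t_{k'}\ge t_K-2$. By Lemmas II.3(a) and II.4 and Chebyshev's inequality, $y(k')\in\mathcal U$ with probability $1-O(1/K)$.

Let $\hat x\in\mathcal U$ be a point for which $H(\hat x)$ best fits the values of $\sum_iy_i$ observed at the steps nearest to the times $t_{k'}+\tau_l$. If $y(k')\in\mathcal U$, then $|\hat x-y(k')|\le C\eta$, where $\eta$ refers to the window from $k'$ to $K$.

In the last unit of time, apply the control of Lemma II.3(b) that steers the state predicted from $\hat x$ to $y^*$. On the same event the final error is at most $C\eta$, and $\mathbb E\eta\le CK^{-1/2}$.

**(a), lower bound.** Let $L=\lfloor\kappa K\rfloor$, with $\kappa$ small. We construct a second process $y'$, equal to $y$ until step $K-L$ and receiving the same signals. At each later step, draw the totals from their law under $y$. Then draw $\xi$ and $\xi'$ independently, from the laws (1) at $y$ and at $y'$ conditioned on these totals. Call the joint law $\mathbb Q$.

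Define $\mathbb Q'$ in the same way, but draw the totals from their law under $y'$. The policy sees only totals. Hence $y$ has the true closed-loop law under $\mathbb Q$, and $y'$ has that law under $\mathbb Q'$.

Work under $\mathbb Q$, and put $D(k)=(k+1)(y(k)-y'(k))$. The conditioned laws are Lipschitz in the state, so the increments $\xi-\xi'$ of $D$ have conditional mean $O(|D|/K)$. Let $Z$ be the martingale part of $D$. Gronwall's and Doob's inequalities give
$$\mathbb E\max_k|D(k)|^2\le CL,\qquad\mathbb E|D(K)-Z(K)|^2\le C\kappa^2L.$$

Since $n\ge2$, the increment $\xi_1^1-\xi_1'^1$ takes each of the values $\pm1$ with conditional probability at least $c$. Thus $\mathbb E|Z(K)|^2\ge cL$, while $\mathbb E|Z(K)|^4\le CL^2$. The Paley–Zygmund and Chebyshev inequalities give a constant $c_2>0$, independent of small $\kappa$, with
$$\mathbb Q\big(|D(K)|\ge c_2\sqrt L\big)\ge c_2.$$

By the chain rule for relative entropy,
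$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb Q')\le C\sum_{k=K-L}^{K-1}\mathbb E|y(k)-y'(k)|^2\le C\kappa^2.$$
So the two laws differ by at most $C\kappa$ in total variation. When $|D(K)|\ge c_2\sqrt L$, one of $y(K),y'(K)$ is at distance at least $c_2\sqrt L/(2K+2)$ from $y^*$. The true probability of such an error is therefore at least $(c_2-C\kappa)/2$. Fixing $\kappa$ small completes the proof.

**(b).** Choose a unit vector $w$ orthogonal to $f_1(y^*),\dots,f_m(y^*)$. Then $|w\cdot F(y,\omega)|\le C|y-y^*|$. Summing (2) from $\lceil K/2\rceil$ to $K$ gives
$$\mathbb E|w\cdot W(K)|\le C\max_{K/2\le k\le K}\mathbb E|y(k)-y^*|.$$
The claim follows from Lemma II.4(b).

**(c).** Replace $g_1$ by $g_1+K^{-1/2}\chi$, where $\chi$ is smooth, supported in the open cube, and equal to $x^1$ near $y_1^*$. Assumption II.1 persists for large $K$. The new optimum $\tilde y^*$ tends to $y^*$ and satisfies
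$$\nabla_1g_1(\tilde y_1^*)+K^{-1/2}=\nabla_1g_2(\tilde y_2^*).$$
Hence $|\tilde y^*-y^*|\ge cK^{-1/2}$.

The probabilities (1) change by $O(K^{-1/2})$, so the laws of the first $K$ steps have bounded relative entropy. By the Bretagnolle–Huber inequality, their overlap $\int\min(d\mathbb P,d\tilde{\mathbb P})$ is bounded below. The two expected errors thus sum to at least $c|\tilde y^*-y^*|$. ∎

## V. Computing the exponent

### A. A single resource

Let $m=1$, and drop the index $j$. For $d\ge1$, define $a_d\in\mathbb R^n$ by
$$(a_d)_i=\Big(\big(v_i\tfrac{d}{dx}\big)^dg_i'\Big)(y_i^*).$$
Thus $a_1$ is the vector of elasticities. For a partition $\mu=(\mu_1,\mu_2,\dots)$ of an integer $|\mu|$, let $a_\mu$ be the entrywise product of the $a_{\mu_l}$, with $a_\emptyset=(1,\dots,1)$. Let $p(k)$ be the number of partitions of $k$, and put
$$\nu_n=\min\{r:\ p(0)+p(1)+\dots+p(r-1)\ge n\}.$$

**Theorem V.1 (Depth of a population).** For $m=1$, under Assumption II.1, $\nu$ is the least $r$ such that the vectors $a_\mu$ with $|\mu|\le r-1$ span $\mathbb R^n$. Consequently $\nu_n\le\nu\le n$. Moreover:

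1. $\nu=\nu_n$ on an open dense set of populations with the given quotas.
2. $\nu=n$ if each $g_i'$ is a multiple of a power of $x$ near $y_i^*$.

*Proof.* For each agent use the coordinate $z_i=\int_{y_i^*}^{y_i}dx/v_i(x)$. In these coordinates $f_1$ has all coefficients equal to $1$, and $f_0$ has coefficients $-\alpha_i(z_i)$, where $\alpha_i=g_i'-\Omega^*$. We have $\alpha^{(d)}(0)=a_d$, with $a_0=0$. Brackets act on each agent separately, by $[X,Y]=XY'-X'Y$.

Let $E_r$ be the span of the values at $0$ of the brackets of length at most $r$. A bracket of length $l$ is a combination of products of derivatives of $\alpha$, each product containing $l-1$ differentiations. Since $a_0=0$, the space $E_r$ lies in the span of the $a_\mu$ with $|\mu|\le r-1$.

For the converse, we show by induction on $d$ that $a_dE_r\subset E_{r+d}$ for all $r$. The case $d=0$ is trivial. Let $Y$ be a bracket of length at most $r$. Then $Y'=[f_1,Y]$ has length at most $r+1$, and $-\alpha^{(d)}=\operatorname{ad}_{f_1}^df_0$ has length $d+1$. Hence
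$$a_{d+1}Y(0)=a_dY'(0)-[\alpha^{(d)},Y](0)\in E_{r+d+1}.$$
Since $a_\emptyset\in E_1$, we obtain $a_\mu\in E_{|\mu|+1}$, which proves the characterization.

Counting the vectors gives $\nu\ge\nu_n$. The powers $a_1^0,\dots,a_1^{n-1}$ form a Vandermonde basis, so $\nu\le n$. If $g_i'$ is locally a multiple of a power, then $v_ig_i''$ is locally constant. Then $a_d=0$ for $d\ge2$, and $\nu=n$.

Finally, $(a_d)_i$ equals $v_i(y_i^*)^dg_i^{(d+1)}(y_i^*)$ plus terms in lower derivatives. Small perturbations of the costs that preserve $y^*$ and $\Omega^*$ therefore move $(a_1,\dots,a_{\nu_n-1})$ over an open set. Distinct monomials are linearly independent, so some $n\times n$ minor of the matrix $(a_\mu)_{|\mu|<\nu_n}$ is a nonzero polynomial in these variables. It is nonzero on an open dense set. ∎

The Hardy–Ramanujan estimate $\ln p(k)\sim\pi\sqrt{2k/3}$ gives $\nu_n\sim\frac{3}{2\pi^2}(\ln n)^2$. The linearization alone would need brackets of length $n$. The improvement comes from the nonlinear terms of (3).

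### B. Coupled resources

Coupling the resources through the costs can improve the exponent. Take $n=m=3$.

If the costs are separable across resources, then $[f_j,f_l]=0$ for $j,l\ge1$. The brackets of length at most two span at most six dimensions, and a Vandermonde argument gives $\nu=3$. The optimal error has order $K^{-3/5}$.

Now let $y_i^{*j}=\Omega^{*j}=1/3$ and $I=[1/4,1/2]^3$. Perturb the costs $|x|^2/2$ near $y_i^*$ so that $A_1=\mathrm{Id}$, $A_2=\mathrm{Id}+\varepsilon G$ and $A_3=\mathrm{Id}+\varepsilon G'$, where
$$G=\begin{pmatrix}3&1&0\\1&3&1\\0&1&3\end{pmatrix},\qquad G'=\begin{pmatrix}7&0&1\\0&9&0\\1&0&8\end{pmatrix}.$$
Assumption II.1 holds for small $\varepsilon>0$. At $y^*$, the components of agent $i$ are
$$f_j=e_j,\qquad[f_0,f_j]=A_ie_j,\qquad[f_j,f_l]=3(A_i)_{jl}(e_j-e_l).$$

Suppose that a combination of these nine vectors vanishes, with coefficients $b_j$, $d_j$ and $w_{jl}/3$. Agent 1 gives $b=-d$. The other two agents give
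$$Gd+w_{12}(e_1-e_2)+w_{23}(e_2-e_3)=0,\qquad G'd+w_{13}(e_1-e_3)=0.$$
The second equation gives $d_2=0$. Summing the components of each equation gives $d_1+d_3=0$ and $8d_1+9d_3=0$. Hence all coefficients vanish, so $\nu=2$ and the optimal error has order $K^{-2/3}$.

## VI. Application to electric vehicle charging

Suppose that $n$ cars share one type of charging point, and that each car is promised its optimal number of sessions over $K$ periods. For generic costs satisfying Assumption II.1, Theorems III.1, IV.1 and V.1 give the following orders for the least expected discrepancy, measured in sessions.

| Cars | $\nu$ | Individual meters | Totals only |
|---|---|---|---|
| 2 | 2 | $K^{1/3}$ | $K^{1/2}$ |
| 3–4 | 3 | $K^{2/5}$ | $K^{1/2}$ |
| 5–7 | 4 | $K^{3/7}$ | $K^{1/2}$ |
| 8–12 | 5 | $K^{4/9}$ | $K^{1/2}$ |
| 916–1212 | 18 | $K^{17/35}$ | $K^{1/2}$ |

The last row contains the fleet size of 1200 used in [1]. The particular polynomial costs simulated there are not admissible at zero allocation, so our theorems do not apply to them as they stand. The orders hold for fixed $n$ as $K\to\infty$, and the constants may grow quickly with $n$. The gain from metering is largest for small groups.

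## VII. Conclusion

Under Assumption II.1, we determined how accurately a common signal can deliver the optimal allocation at a deadline. With meters and known quotas, the error has order $K^{-\nu/(2\nu-1)}$, and knowing only a compact class of costs of depth at most $\nu$ does not worsen this exponent. With known costs and totals alone, the order is $K^{-1/2}$.

It remains open to find the leading constants and their dependence on $n$, and to treat agents with equal elasticities. Another open problem is to impose the capacities at every step, so that excess demands must be rationed.
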